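\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{enumerate}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}

\title{\textbf{Persuading a Wishful Thinker Gradually}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sender releases information, over as many rounds as she likes, to a privately informed receiver who faces a binary decision. The receiver is a wishful thinker, and his distorted belief in one round is his prior in the next. With two states, a private cost of acting and commonly known status-quo payoffs, we solve the sender's problem for every degree of wishfulness. When each action is a bet on the state in which it is correct, her value is approached by \emph{ladders}: good news converts new types, and bad news is exactly as bad as the last convert can bear. For atomless, full-support cost distributions, her gain over Bayesian persuasion then survives as wishfulness vanishes. We compute the largest possible ratio of the two values. With a safe status quo and any number of states that all types rank alike, any positive wishfulness lets her approach the payoff she would get if she knew the receiver's type.
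\end{abstract}

\section{Introduction}

Sellers, advisers and campaigns rarely make their case in one go. With a Bayesian audience that acts only at the end, this is immaterial, because a sequence of experiments is just one larger experiment. With a wishful audience the order matters. Someone who intends to buy wants the product to be good, comes to believe that it is, and can then absorb news that would have deterred him at the outset. The ``low-ball'' sales technique, in which agreement comes first and bad news later, follows this pattern \citep{Cialdini1978}.

\citet{AB} ask how wishful thinking, modeled as in \citet{CL}, changes the persuasion of a receiver who is privately informed about his preferences. Their sender runs one experiment. They find that the optimal policy keeps its Bayesian form when wishfulness is mild, and is reversed when wishfulness is strong and types may disagree about the best outcome.

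In this paper the sender may run any finite number of experiments, and the receiver carries his wishful belief from each round to the next. Mild wishfulness is then enough to change both the form and the value of persuasion. What it erodes is the protection that the receiver draws from his private information.

Our main result, Theorem~\ref{thm:ladder}, solves the problem with two states and a private cost of acting. The solution depends on the receiver's commonly known \emph{stake} $\beta$: how much more the status quo pays in the bad state than in the good one. For $0\le\beta<1$, acting is a bet on the good state, and the status quo is either safe or a bet on the bad state. The sender then uses a \emph{ladder}. She converts some types at once, and as they grow attached to their plan she gambles the slack in their beliefs on converting others. She never gives up a convert. Her value is given by a one-dimensional concave envelope, although the state of her problem includes the belief of every type.

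Theorem~\ref{thm:gain} measures the gain in this model. As wishfulness vanishes, the value of one experiment converges to the Bayesian value. The value of gradual persuasion stays strictly above it, at every prior, whenever costs are atomless with full support. The supremum of the limiting ratio over priors and cost distributions is exactly $1+1/\beta$.

Theorem~\ref{thm:safe} allows many states and general payoffs from acting, and assumes that the status quo is safe. If all types rank the states alike, then for any positive wishfulness the sender approaches, with every type simultaneously, what she could obtain if she knew that type. Her policies depend only on the prior, and they end up disclosing the state almost perfectly.

The difficulty in Theorem~\ref{thm:ladder} is that waiting cuts both ways. Each round entrenches the converts, but it also hardens everybody else, so the sender is tempted to sacrifice recent converts in order to reach the skeptics sooner. We show that any sacrifice worth making in one round would have been at least as good a round earlier. The key step is that a sender who keeps failing should aim at weakly more skeptical types.

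\paragraph{Related literature.}
We build on \citet{KG} and on the model with a privately informed receiver of \citet{KMZL}. In their linear setting, even a menu of experiments does no better than one public experiment. \citet{Babichenko} show that a sender who knows only that a Bayesian receiver's payoff is monotone in the state can be forced to lose as much as $1/e$ in acceptance probability, relative to knowing the payoff. In Theorem~\ref{thm:safe} this loss tends to zero.

\citet{dCZ} extend concavification to receivers who systematically distort Bayesian posteriors. Our sequential protocol is that of \citet{AD} and \citet{Kobayashi}, the two papers closest to ours in their question. The first shows that sequential persuasion is strictly valuable in several classical environments, for updating rules that never rule out a state. The second characterizes, within a regular class, the rules for which timing never matters. Both stress that optimal sequential policies are hard to find, and in both the receiver's preferences are known. We find the optimum for a rule that depends on private preferences. In our main cases timing is useless when preferences are known, and manipulation remains limited, in contrast with what \citet{Levy} obtain under correlation neglect.

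Several ingredients are borrowed. The exponential form of wishful beliefs, and the observation that wishful thinking produces confirmation bias and polarization, are due to \citet{CL}. Holding a Bayesian receiver at his indifference point is familiar from dynamic persuasion with an evolving state \citep{Ely,RSV}. Revealing a state from the bottom up is the classical way to maximize the running maximum of a martingale \citep{DG,AY}; our contribution in Theorem~\ref{thm:safe} is that wishful thinking lets the sender collect that maximum. Finally, \citet{Au} studies sequential disclosure to a privately informed Bayesian receiver who chooses when to act.

\section{Model}

\subsection{Setting}

\paragraph{Actions, states and payoffs.}
A sender (she) faces a receiver (he), who either acts ($a=1$) or keeps the status quo ($a=0$). The state $\omega$ lies in a set $\Omega$ that is finite or a Borel subset of $\mathbb{R}$. The common prior is $\mu_0$, with full support if $\Omega$ is finite. The receiver privately knows his type $\theta$, which is independent of the state and has distribution $F$. His material payoff $u(a,\omega,\theta)$ is measurable, and bounded in $\omega$. The sender's payoff is $a$.

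In the \emph{binary model}, $\Omega=\{0,1\}$, $\theta\in(0,1)$, and
\begin{equation}\label{eq:payoff}
u(a,\omega,\theta)=a(\omega-\theta)+\beta(1-\omega).
\end{equation}
There we also write $\mu_0\in(0,1)$ for the prior probability of state $1$, and $F$ for the distribution function of $\theta$. The stake $\beta\in\mathbb{R}$ would be irrelevant to a Bayesian. It is commonly known unless we say otherwise. \citet{AB} use \eqref{eq:payoff} with $\beta=\gamma\theta$, where $\gamma\in\{0,1\}$ is private.

\paragraph{Information.}
A \emph{policy} is a finite tree with at least one round. After each history of signals it either stops or runs an experiment $\sigma(\cdot\mid\omega)$ with finitely many signals. An uninformative round is called \emph{silent}. The receiver observes all experiments and signals, while the sender observes nothing about him. Let $\mu_t$ be the Bayesian posterior after round $t$, and $\tau$ the last round.

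\paragraph{Receiver's beliefs and plans.}
The receiver starts from $\eta_0=\mu_0$. In round $t$ he updates $\eta_{t-1}$ by Bayes' rule, which gives a belief $\nu_t$. He then picks a \emph{plan} $a_t$ and a belief $\eta_t$ that solve
\begin{equation}\label{eq:receiver}
\max_{a\in\{0,1\}}\;\max_{\eta\in\Delta(\Omega)}\;\int u(a,\omega,\theta)\,\eta(\dd\omega)-\frac1\rho\,C(\eta,\nu_t).
\end{equation}
Here $C(\eta,\nu)=\int\ln(\dd\eta/\dd\nu)\,\dd\eta$ is the Kullback--Leibler divergence, which is infinite unless $\eta\ll\nu$, and $\rho>0$ is his \emph{wishfulness}. Ties go to $a=1$. Only the last plan $a_\tau$ is carried out, and he may change plans at no cost.

\paragraph{Information design problem.}
The sender's value is
\[
V(\rho)=\sup_{\text{policies}}\Prob(a_\tau=1).
\]
We compare it with three benchmarks. The \emph{one-shot value} $V^1(\rho)$ allows only one round. The \emph{Bayesian value} $V^B$ is her value against a receiver who never distorts. The \emph{informed value} is $\bar V(\rho)=\int P^*(\theta)\,F(\dd\theta)$, where $P^*(\theta)$ is the supremum over policies of the probability that type $\theta$ acts. Clearly $V^1\le V\le\bar V$.

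\subsection{Discussion of the updating protocol}

With one round, \eqref{eq:receiver} is the receiver's problem in \citet{AB}. With several, we assume that he treats yesterday's conclusion as today's starting point and does not plan his future distortions. He solves \eqref{eq:receiver} in silent rounds too. The ladders below need no silent round after the first.

Rounds are free and their number is unrestricted. This matters for the results on small $\rho$, since over a fixed number of rounds the total distortion vanishes with $\rho$. A long conversation is nevertheless different from a large $\rho$. With a safe status quo, for example, a receiver who has never planned to act holds exactly the Bayesian belief, however long he has listened.

\section{Optimal gradual persuasion}

\subsection{Behavioral implications of repeated wishful thinking}

The receiver's history affects him only through the Bayesian posterior and his own past plans.

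\begin{proposition}\label{prop:behavior}
Let $U_t(\omega)=\sum_{r\le t}u(a_r,\omega,\theta)$, with $U_0=0$. Then $\eta_t(\dd\omega)\propto e^{\rho U_t(\omega)}\mu_t(\dd\omega)$, and $a_t=1$ if and only if
\[
\int e^{\rho U_{t-1}(\omega)}\bigl(e^{\rho u(1,\omega,\theta)}-e^{\rho u(0,\omega,\theta)}\bigr)\,\mu_t(\dd\omega)\ge0 .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:behavior}.
\end{proof}

For $t=1$ this is the formula of \citet{CL}. Each further round adds a tilt toward the states in which the current plan pays well.

\subsection{Implications for the binary model}

Let $x_t=\mu_t(1)/\mu_t(0)\in[0,\infty]$ be the Bayesian odds, and define
\[
k(\theta)=e^{\rho\beta}\,\frac{1-e^{-\rho\theta}}{e^{\rho(1-\theta)}-1},\qquad
\alpha=e^{\rho\beta},\qquad
\delta=e^{-\rho(1-\beta)},\qquad
q=\frac\delta\alpha=e^{-\rho}.
\]
The function $k$ is an increasing bijection from $(0,1)$ to $(0,\infty)$. It converges to the Bayesian cutoff $\theta/(1-\theta)$ as $\rho\to0$. Substituting \eqref{eq:payoff} into Proposition~\ref{prop:behavior} gives the following.

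\begin{corollary}\label{cor:cutoff}
In the binary model, type $\theta$ plans to act in round $t$ if and only if $x_t$ is at least his current cutoff. The cutoff is $k(\theta)$ in round $1$. It is multiplied by $\delta$ after each round in which he plans to act, and by $\alpha$ after each other round.
\end{corollary}

Since $\delta<\alpha$, cutoffs remain strictly increasing in $\theta$ after every history. The types who plan to act, whom we call \emph{converts}, thus always form an initial segment of $(0,1)$. If $0\le\beta<1$ then $\delta<1\le\alpha$: converts become easier to keep, and the others weakly harder to win.

\subsection{Restating the sender's problem}

Let $\Prob_0$ and $\E_0$ denote probability and expectation conditional on $\omega=0$. Under $\Prob_0$ the odds are a finite, nonnegative supermartingale, because
\[
\E_0[x_{t+1}\mid\text{history}]=x_t\sum_{s:\,\sigma(s\mid0)>0}\sigma(s\mid1)\le x_t .
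\]
Conversely, odds $x\in(0,\infty)$ can be \emph{split} into any finitely many odds $x^s$ with $\Prob_0$-probabilities $\pi_s$ such that $\sum_s\pi_sx^s=x$. One takes $\sigma(s\mid0)=\pi_s$ and $\sigma(s\mid1)=\pi_sx^s/x$.

This gives the informed value when $\beta\ge0$. Type $\theta$ cannot convert before the odds reach $k(\theta)$. By the maximal inequality for nonnegative supermartingales, that event has $\Prob_0$-probability at most $x_0/k(\theta)$. One split between $0$ and $k(\theta)$, or one silent round if $x_0\ge k(\theta)$, is therefore optimal, and
\begin{equation}\label{eq:informed}
\bar V(\rho)=\mu_0+(1-\mu_0)\int\min\Bigl\{1,\frac{x_0}{k(\theta)}\Bigr\}\,F(\dd\theta).
\end{equation}
So for $\beta\ge0$, extra rounds are useless if the type is known.

Now let $0\le\beta<1$, and let $F$ have finite support $\theta_1<\dots<\theta_N$. Put $k_j=k(\theta_j)$, $F_j=F(\theta_j)$ and $k_0=F_0=0$. The sender is \emph{on rung $j$} if the odds equal the current cutoff of type $j$, so that exactly the types $1,\dots,j$ plan to act. Rung $0$ means zero odds.

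\begin{definition}[Ladder]
A \emph{ladder} first splits $x_0$ between at most two rungs. (If $x_0\ge k_N$ the first round is silent, and we count the result as rung $N$.) It stops on rungs $0$ and $N$. On any other rung $j$ it selects a \emph{target} $m>j$ and splits the odds between the next-round cutoff of type $m$, a \emph{success}, and that of type $j$, a \emph{failure}.
\end{definition}

Along a ladder no convert is ever lost; see Figure~\ref{fig:ladder}. A ladder may run forever. We define its payoff as the limit of the payoffs of its truncations to $T$ rounds, and call it \emph{optimal} if this limit is $V(\rho)$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=0.95,yscale=0.9]
\draw[->] (0.4,-1) -- (9.8,-1) node[right] {round};
\draw[->] (0.4,-1) -- (0.4,3.9) node[above] {log odds};
\draw[dashed] (1,1) -- (9,-0.6) node[right] {type $1$};
\draw[dashed] (1,1.8) -- (4,2.1) -- (9,1.1) node[right] {type $2$};
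\draw[dashed] (1,2.8) -- (9,3.6) node[right] {type $3$};
\draw[very thick] (1,1) -- (3,0.6) -- (4,2.1) -- (9,1.1);
\foreach \a/\b in {1/1,2/0.8,3/0.6,4/2.1,5/1.9,6/1.7,7/1.5,8/1.3,9/1.1}
  \fill (\a,\b) circle (2.3pt);
\end{tikzpicture}
\caption{A path of a ladder in the bad state. Dashed lines are cutoffs and dots are the Bayesian odds. The only success occurs in round $4$.}
\label{fig:ladder}
\end{figure}

When the sender first reaches rung $j$, no type $m\ge j$ has planned to act before, so their cutoffs are still proportional to $k_m$. Each failure multiplies the ratio of $j$'s cutoff to that of a type $m>j$ by $q$. After $n$ failures on rung $j$, the $\Prob_0$-probability of success with target $m$ is thus
\[
p_{jm}(n)=\frac{(1-\delta)\,q^nk_j}{\alpha k_m-\delta\,q^nk_j}.
\]
Let $W_j(n)$ be the best expected final share of converts in state $0$, among ladders that continue from this position. We have $W_0\equiv0$, $W_N\equiv1$ and, for $0<j<N$,
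\begin{equation}\label{eq:recursion}
\begin{aligned}
W_j(n)&=\max_{m>j}\bigl\{p_{jm}(n)\,W_m(0)+\bigl(1-p_{jm}(n)\bigr)W_j(n+1)\bigr\},\\
\lim_{n\to\infty}W_j(n)&=F_j .
\end{aligned}
\end{equation}
This system has a unique solution, computed from $j=N$ downward (Lemma~\ref{lem:basic}). Put $w_j=W_j(0)$. Let $H$ be the smallest concave nondecreasing function on $[0,\infty)$ with $H(k_j)\ge w_j$ for $j=0,\dots,N$. It is piecewise affine, its vertices are among the points $(k_j,w_j)$ and include $(0,0)$ and $(k_N,1)$, and it equals $1$ beyond $k_N$.

\subsection{Main result}

\begin{theorem}[Optimal gradual policy]\label{thm:ladder}
Consider the binary model with a commonly known stake $\beta$, any $\rho>0$ and any prior.
\begin{enumerate}[(i)]
\item If $0\le\beta<1$ and $F$ has finite support, then
\begin{equation}\label{eq:value}
V(\rho)=\mu_0+(1-\mu_0)\,H(x_0).
\end{equation}
The ladder that splits $x_0$ between adjacent vertices of $H$, and then always targets the largest maximizer in \eqref{eq:recursion}, is optimal. On each rung, its target is nondecreasing in the number of failures. In state $1$ it reaches rung $N$ almost surely.
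\item If $0\le\beta<1$ and $F$ is arbitrary, let $F'$ have finite support and satisfy $\sup|F-F'|\le\varepsilon$. Then \eqref{eq:value}, computed for $F'$, is within $\varepsilon$ of $V(\rho)$, and the optimal ladder for $F'$ earns at least $V(\rho)-2\varepsilon$ against $F$.
\item If $\beta<0$, then $V(\rho)=1$. If $\beta\ge1$, then $V(\rho)=V^1(\rho)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ladder}.
\end{proof}

The sender's scarce resource is the probability mass of the good state, which she needs to make favorable messages credible. With one experiment each unit of it backs one message, so she must choose between persuading a few types often and many types rarely. A ladder recycles the mass. As converts talk themselves into their plan, they need less evidence, and the mass that is freed backs an attempt on more demanding types.

She could free the mass faster by letting the odds fall below the cutoffs of some converts. This is tempting when $\beta>0$, because the remaining types are drifting away. The theorem says that it is never necessary: the first split already makes every sacrifice that is worthwhile.

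The two forms of censorship contrasted by \citet{AB} have counterparts here as successive phases of one policy. For low priors the first round is an upper censorship, whose bad news is conclusive. Afterwards bad news is never conclusive, while good news eventually persuades every type in state $1$, much as under lower censorship.

\subsection{The value of gradualism}

We use the convention $c/0=\infty$ for $c>0$.

\begin{theorem}[Gain from gradual persuasion]\label{thm:gain}
Consider the binary model.
\begin{enumerate}[(i)]
\item For a commonly known stake $0\le\beta<1$ and any $\rho>0$,
\[
\sup_{F,\,\mu_0}\frac{V(\rho)}{V^1(\rho)}=1+\frac{1-e^{-\rho}}{1-e^{-\rho\beta}} .
\]
\item For such a stake and every $F$ and $\mu_0$, the limit $V(0^+)=\lim_{\rho\to0}V(\rho)$ exists and $\lim_{\rho\to0}V^1(\rho)=V^B$. Moreover,
\[
\sup_{F,\,\mu_0}\frac{V(0^+)}{V^B}=1+\frac1\beta .
\]
\item Let the stake be known or private, with any joint distribution of $(\beta,\theta)$ that is independent of the state and has $\beta<1$ almost surely. If the distribution function of $\theta$ is continuous and strictly increasing on $[0,1]$, then $\liminf_{\rho\to0}V(\rho)>V^B$ at every prior.
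\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gain}.
\end{proof}

Part (iii) covers the payoffs and type distributions of \citet{AB}. The reason for the discontinuity is that a small $\rho$ mainly slows the process down. What limits the sender is the speed at which skeptics harden relative to the speed at which converts become entrenched. That ratio is $\beta/(1-\beta)$ for every $\rho$.

With two types, the proof of part (ii) gives a closed form. As $\rho\to0$, a sender on rung $1$ reaches rung $2$ in the bad state with probability tending to
\[
1-\Bigl(1-\frac{k_1}{k_2}\Bigr)^{1-\beta},\qquad\text{where } k_j=\frac{\theta_j}{1-\theta_j}.
\]
This falls continuously from the informed sender's $k_1/k_2$ at $\beta=0$ to zero as $\beta\to1$.

\subsection{A safe status quo with many states}

We now drop \eqref{eq:payoff} and assume that the status quo is \emph{safe}: $u(0,\omega,\theta)=0$. Define
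\[
\psi_\theta(\omega)=e^{\rho u(1,\omega,\theta)},\qquad
\mathcal A_\theta=\Bigl\{\mu:\int\psi_\theta\,\dd\mu\ge1\Bigr\},\qquad
g(\theta)=\int(\psi_\theta-1)^+\,\dd\mu_0 .
\]
Thus $\mathcal A_\theta$ is the set of posteriors at which type $\theta$ would act after a single experiment.

\begin{theorem}[Safe status quo]\label{thm:safe}
Let the status quo be safe and let $\rho>0$.
\begin{enumerate}[(i)]
\item Suppose that $\Omega$ is finite and that, for each belief $\mu$, the types with $\int\psi_\theta\,\dd\mu=1$ have probability zero. Then
\[
V(\rho)=\sup_{\text{policies}}\Prob\bigl(\mu_t\in\mathcal A_\theta\text{ for some }1\le t\le\tau\bigr).
\]
\item Suppose that $\Omega\subseteq\mathbb{R}$ and that $u(1,\cdot,\theta)$ is nondecreasing for every $\theta$, with $\mu_0$ and $F$ arbitrary. Then $V(\rho)=\bar V(\rho)$. More precisely, for all integers $L\ge2$ and $M\ge1$ there is a policy with at most $LM$ rounds, depending only on $\mu_0$, $L$ and $M$, under which type $\theta$ acts with probability at least
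\[
P^*(\theta)-\frac2L
\]
whenever $g(\theta)=0$ or $M\min\{g(\theta),1\}\ge2\log_2L$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:safe}.
\end{proof}

By part (i), wishful thinking makes a revocable plan as good as an irrevocable one. The sender is paid for every type who has \emph{ever} been convinced. Part (ii) shows that, with a common ranking of the states, she can maximize the probability of this event for all types at once. She rules out the states from the bottom up, one cell of prior mass $1/L$ at a time. She pauses after each step, and she adds a little noise so that bad news always leaves some hope.

For example, let $u=a(\omega-\theta)$, with $\omega$ and $\theta$ uniform on the unit interval. Every policy earns $1/2$ against a Bayesian. As $\rho\to0$, $P^*(\theta)$ tends to $\min\{1,2(1-\theta)\}$, so $V(\rho)$ tends to $3/4$.

With probability at least $1-1/L$, the final history correctly identifies the cell containing the state. Disclosure is therefore complete in the limit. Yet a type who would have kept the status quo without information gets, in the limit, an expected material payoff of at most zero (Appendix~\ref{app:safe}). A rule requiring almost everything to be disclosed eventually would not protect him, as long as the sender controls the order and the pace.

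Two cases remain unsolved. One is a state-dependent status quo with more than two states. The other is the exact optimum when the stake is private, which includes the types with $\gamma=1$ in \citet{AB}; for that case we prove only Theorem~\ref{thm:gain}(iii).

\clearpage
\appendix
\begin{center}
{\LARGE\textbf{Mathematical Appendix}}
\end{center}

\section{Proof of Proposition~\ref{prop:behavior}}\label{app:behavior}

For a bounded function $f$ and a belief $\nu$, let $\nu^f$ have density $e^f/\int e^f\dd\nu$ with respect to $\nu$. For every $\eta\ll\nu$ we have the standard identity
\[
\int f\,\dd\eta-C(\eta,\nu)=\ln\int e^f\dd\nu-C(\eta,\nu^f).
\]
The last divergence is nonnegative and vanishes only at $\eta=\nu^f$. Apply this with $\nu=\nu_t$ and $f=\rho u(a,\cdot,\theta)$. The receiver chooses the plan with the larger value of $\int e^{\rho u(a,\omega,\theta)}\nu_t(\dd\omega)$, and $\eta_t$ is $\nu_t$ reweighted by $e^{\rho u(a_t,\omega,\theta)}$.

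Bayes' rule reweights $\eta_{t-1}$ and $\mu_{t-1}$ by the same likelihood. Hence $\eta_{t-1}\propto e^{\rho U_{t-1}}\mu_{t-1}$ implies $\nu_t\propto e^{\rho U_{t-1}}\mu_t$, and both claims follow by induction. In particular $\eta_t$ and $\mu_t$ have the same null sets, so updating is defined after every history of positive probability. \qed

\section{Proof of Theorem~\ref{thm:ladder}}\label{app:ladder}

\subsection{Preliminaries}

Let $0\le\beta<1$ and fix $0<F_1<\dots<F_N=1$. A \emph{profile} is any vector $k$ with $0<k_1<\dots<k_N$. We set $k_0=0$ and $k_{N+1}=\infty$, and write $w_j(k)$ and $H(x;k)$ when the profile varies. Let $D_jk$ be the profile with entries $\delta k_i$ for $i\le j$ and $\alpha k_i$ for $i>j$. By Corollary~\ref{cor:cutoff}, if the current cutoffs are $k$ and the odds lie in $[k_j,k_{j+1})$, then the next cutoffs are $D_jk$.

Put
\[
\kappa=\frac{1-\delta}{\alpha-\delta}\in(0,1].
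\]
For a given rung $0<j<N$, let $y_n=q^nk_j$. Since $\delta y_n=\alpha y_{n+1}$,
\begin{equation}\label{eq:p}
p_{jm}(n)=\kappa\,\frac{y_n-y_{n+1}}{k_m-y_{n+1}} .
\end{equation}
These numbers lie in $(0,1)$ and are summable in $n$.

\begin{lemma}\label{lem:basic}
For every profile $k$, the system \eqref{eq:recursion} has a unique solution, and $F_j\le W_j(n)\le1$. For $j\ge1$, $w_j(k)$ depends on $k$ only through the ratios $k_m/k_j$ with $m>j$. For $0<j<N$, we have $W_j(1)=w_j(D_jk)$.
\end{lemma}

\begin{proof}
We use downward induction on $j$. Given targets $m_n,m_{n+1},\dots>j$, consider independent trials $r=n,n+1,\dots$ with success probabilities $p_{jm_r}(r)$. They pay $w_{m_r}$ if the first success is at $r$, and $F_j$ if there is none. Let $W_j(n)$ be the supremum of the expected payment over sequences of targets. It lies in $[F_j,1]$ and satisfies the recursion. It tends to $F_j$ because the success probabilities are summable.

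Conversely, take any solution of \eqref{eq:recursion}, iterate the recursion and use the limit condition. The solution is at least the expected payment of every sequence of targets, with equality for every sequence of maximizers. This gives uniqueness.

The claim about ratios holds for each $p_{jm}(n)$ and, by induction, for each $w_m$ with $m>j$. So it holds for $w_j$. Finally, replacing $k$ by $D_jk$ leaves these $w_m$ unchanged and replaces $p_{jm}(n)$ by $p_{jm}(n+1)$.
\end{proof}

\begin{lemma}[Targets move up]\label{lem:targets}
Fix a profile $k$ and a rung $0<j<N$.
\begin{enumerate}[(a)]
\item The largest maximizer in \eqref{eq:recursion} is nondecreasing in $n$.
\item Suppose that $m$ maximizes $\bigl(w_i(k)-w_j(k)\bigr)/(k_i-k_j)$ over $i>j$. If a profile $\hat k$ agrees with $k$ at $j$ and at every $i\ge m$, then $w_j(\hat k)\ge w_j(k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
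For $n\ge0$ define the slope
\[
s_n=\max_{i>j}\frac{w_i-W_j(n)}{k_i-y_n},
\]
and let $I_n$ be the set of maximizers. We have $s_n\ge0$ because $w_N=1$. By \eqref{eq:p}, the recursion reads
\begin{equation}\label{eq:euler}
W_j(n)=W_j(n+1)+\kappa\,(y_n-y_{n+1})\,s_{n+1},
\end{equation}
and its set of maximizers at step $n$ is $I_{n+1}$. For $i\in I_{n+1}$, since $\kappa\le1$,
\[
w_i-W_j(n)=s_{n+1}\bigl(k_i-y_{n+1}-\kappa(y_n-y_{n+1})\bigr)\ge s_{n+1}(k_i-y_n).
\]
Hence $s_n\ge s_{n+1}$.

By the definition of $s_n$, we have $w_i-s_nk_i\le W_j(n)-s_ny_n$ for all $i>j$, with equality exactly on $I_n$. So $I_n$ is the set of maximizers of $w_i-s_nk_i$ over $i>j$. For $i<i'$, the inequality $w_{i'}-sk_{i'}\ge w_i-sk_i$ is preserved when $s$ decreases. Therefore $\max I_n$ is nondecreasing in $n\ge0$, which proves (a).

The hypothesis of (b) says that $m\in I_0$. Thus $w_j(k)$ is the expected payment of the targets $\max I_1,\max I_2,\dots$, all of which are at least $m$. Under $\hat k$ the same targets have the same success probabilities and, by Lemma~\ref{lem:basic}, the same payments. So $w_j(\hat k)\ge w_j(k)$.
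\end{proof}

The function $H$ was built from ladders alone. The next lemma shows that it satisfies the Bellman inequalities of the unrestricted problem.

\begin{lemma}\label{lem:bellman}
For every profile $k$, every $j\in\{0,\dots,N\}$ and every $x\in[k_j,k_{j+1})$,
\[
F_j\le H(x;k)\qquad\text{and}\qquad H(x;D_jk)\le H(x;k).
\]
\end{lemma}

\begin{proof}
The first inequality follows from $H(x;k)\ge H(k_j;k)\ge w_j(k)\ge F_j$. The second is immediate if $j=N$, since then $H(x;k)=1$.

Let $j<N$ and $k'=D_jk$. As $\delta<1\le\alpha$, we have $k'_j\le x<k'_{j+1}$. Let $\ell$ be the affine function that coincides with $H(\cdot\,;k')$ on $[k'_j,k'_{j+1}]$. It is nondecreasing, it lies weakly above every point $(k'_i,w_i(k'))$, and it passes through two of these points with indices $l\le j<m$. We claim that
\begin{equation}\label{eq:claim}
w_m(k)\ge\ell(k_m)\qquad\text{and}\qquad w_l(k)\ge\ell(k_l).
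\end{equation}
Since $k_l\le x\le k_m$ and $H(\cdot\,;k)$ is concave, \eqref{eq:claim} gives $H(x;k)\ge\ell(x)=H(x;k')$, as required.

The entries of $k'$ with index at least $m$ are those of $k$ multiplied by $\alpha$. By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:top}
w_m(k)=w_m(k')=\ell(\alpha k_m)\ge\ell(k_m).
\end{equation}
This is the first half of \eqref{eq:claim}.

If $l=0$, the second half reads $0\ge\ell(0)=0$. Let $l\ge1$. In the profile $k'$, the index $m$ maximizes the slope from $l$, because both points lie on $\ell$ and all others lie weakly below it. The profile $D_lk$ agrees with $k'$ at $l$ and at every $i\ge m$. Lemma~\ref{lem:targets}(b), applied to $k'$ and rung $l$, therefore yields
\[
w_l(D_lk)\ge w_l(k')=\ell(\delta k_l).
\]
Now use target $m$ in the recursion for $w_l(k)$. The success probability $p=p_{lm}(0)$ satisfies $p\,\alpha k_m+(1-p)\,\delta k_l=k_l$. By Lemma~\ref{lem:basic} and the equalities in \eqref{eq:top},
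\[
w_l(k)\ge p\,w_m(k)+(1-p)\,w_l(D_lk)\ge p\,\ell(\alpha k_m)+(1-p)\,\ell(\delta k_l)=\ell(k_l).\qedhere
\]
\end{proof}

\subsection{The proof}

\paragraph{Part (i): upper bound.}
Fix any policy. Let $k^t$ be the profile of cutoffs in force in round $t$, so that $k^1=k$ and $k^{t+1}$ is determined by the history $h_t$ of the first $t$ signals. Put $Z_t=H(x_t;k^t)$. The function $H$ is concave and nondecreasing in $x$, and the odds are a $\Prob_0$-supermartingale. Hence $\E_0Z_1\le H(x_0;k)$ and, on $\{\tau>t\}$,
\[
\E_0[Z_{t+1}\mid h_t]\le H(x_t;k^{t+1})\le Z_t,
\]
where the last step is Lemma~\ref{lem:bellman}. By the same lemma, the share of types who act is at most $Z_\tau$. Since $\tau$ is bounded, $\Prob_0(a_\tau=1)\le H(x_0;k)$. The sender earns at most $1$ in state $1$, so $V(\rho)\le\mu_0+(1-\mu_0)H(x_0)$.

\paragraph{Part (i): the ladder attains the bound.}
Consider the ladder in the statement. Let $J_t$ be its rung after round $t$, and $n_t$ the number of failures so far on that rung, with both held constant once it stops. By \eqref{eq:recursion}, $W_{J_t}(n_t)$ is a bounded $\Prob_0$-martingale with mean $H(x_0)$.

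Along every path $J_t$ is nondecreasing, hence eventually constant. Then either $J_t\in\{0,N\}$ or $n_t\to\infty$. In both cases $W_{J_t}(n_t)-F_{J_t}\to0$. By bounded convergence, $\E_0F_{J_T}\to H(x_0)$ as $T\to\infty$.

In state $1$, rung $0$ has probability zero. On a rung $0<j<N$, a failure multiplies the odds by $\delta$, so its probability in state $1$ is $\delta\,(1-p_{jm}(n))\le\delta<1$. Rung $N$ is therefore reached almost surely. The payoffs of the truncations thus converge to \eqref{eq:value}. The monotonicity of targets is Lemma~\ref{lem:targets}(a).

\paragraph{Part (ii).}
After any history, the types who act form an initial segment of $(0,1)$ that does not depend on the type distribution. Its probabilities under $F$ and $F'$ differ by at most $\varepsilon$. The same is then true of the payoffs of any policy, and of the two values. Both claims follow from part (i).

We note for later use that the same bound holds for $V^1(\rho)$ and $V^B$, and that every $F$ is a uniform limit of distribution functions with finite support in $(0,1)$.

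\paragraph{Part (iii).}
If $\beta<0$, then $\delta<\alpha<1$. Under silence every cutoff tends to zero, so the share of converts tends to one. If $\beta\ge1$, then $\alpha>\delta\ge1$ and cutoffs never fall. A type who acts then has $x_\tau\ge k(\theta)$, so he would also act after the single experiment that reports the whole history. \qed

\section{Proof of Theorem~\ref{thm:gain}}\label{app:gain}

For $0\le\beta<1$ put
\[
\Lambda=\frac{1}{1-\kappa}=\frac{1-q}{1-\alpha^{-1}}=\frac{1-e^{-\rho}}{1-e^{-\rho\beta}}\in(1,\infty].
\]

\paragraph{Part (i): upper bound.}
Assume $\beta>0$. Fix a policy and extend it by infinitely many silent rounds. Since $\delta<1$, a type $\theta$ who acts in round $\tau$ plans to act in all later rounds. For each $n\ge0$ there is thus a round $t$ in which he plans to act for the $(n+1)$-th time. His cutoff in that round is $\alpha^{t-1}q^nk(\theta)$, so $\alpha^{1-t}x_t\ge q^nk(\theta)$. Summing over $n$ gives
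\[
k(\theta)\le\xi,\qquad\text{where}\quad\xi=(1-q)\sum_{t\ge1}\alpha^{1-t}x_t .
\]
The variable $\xi$ does not depend on $\theta$, and $\E_0\xi\le\Lambda x_0$.

Let $\Phi(\mu)$ be the share of types who act after one experiment that gives state $1$ posterior probability $\mu$. The value $V^1(\rho)$ is the concave envelope of $\Phi$ at $\mu_0$ \citep{KG}. So there are $A$ and $B$ such that
\[
\Phi(\mu)\le A(1-\mu)+B\mu\ \text{ for all }\mu\in[0,1],\qquad V^1(\rho)=A(1-\mu_0)+B\mu_0 .
\]
Evaluating at $0$ and $1$ gives $A\ge0$ and $B\ge1$. The share of types with $k(\theta)\le\xi$ is $\Phi(\xi/(1+\xi))\le A+B\xi$. Hence $\Prob_0(a_\tau=1)\le A+\Lambda Bx_0$, and
\[
V(\rho)\le\mu_0+(1-\mu_0)A+\Lambda B\mu_0\le(1+\Lambda)V^1(\rho).
\]

\paragraph{Part (i): sharpness.}
Let $0\le\beta<1$. For any profile and any $0<j<N$, \eqref{eq:p} gives $\sum_np_{j,j+1}(n)\ge\kappa k_j/k_{j+1}$. Always targeting $j+1$ therefore succeeds with probability at least $1-e^{-\kappa k_j/k_{j+1}}$. Since $w_{j+1}\ge F_j$,
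\begin{equation}\label{eq:lower}
w_j\ge e^{-\kappa k_j/k_{j+1}}F_j+\bigl(1-e^{-\kappa k_j/k_{j+1}}\bigr)w_{j+1}.
\end{equation}
Fix $N\ge3$ and $\varepsilon\in(0,1)$. Choose the types and the prior so that
\[
k_j=\varepsilon^{N-j}\ \text{ and }\ F_j=\frac{k_j}{1+k_j}\ \text{ for }1\le j<N,\qquad k_N=\frac1\varepsilon,\qquad x_0=k_1 .
\]
Then $\Phi(\mu)\le(1+\varepsilon)\mu$, so $V^1(\rho)\le(1+\varepsilon)\mu_0$. By Theorem~\ref{thm:ladder}, $V(\rho)\ge\mu_0(1+w_1/k_1)$.

Let $c_j=\liminf_{\varepsilon\to0}w_j/k_j$. We have $c_{N-1}\ge1$ because $w_{N-1}\ge F_{N-1}$. For $1\le j\le N-2$, dividing \eqref{eq:lower} by $k_j=\varepsilon k_{j+1}$ gives $c_j\ge1+\kappa c_{j+1}$. Thus
\[
\liminf_{\varepsilon\to0}\frac{V(\rho)}{V^1(\rho)}\ge1+c_1\ge1+\sum_{i=0}^{N-2}\kappa^i .
\]
The right side tends to $1+\Lambda$ as $N\to\infty$.

\paragraph{Part (ii).}
First let $F$ have finite support. As $\rho\to0$, we have $\kappa\to1-\beta$ and $k_j\to\theta_j/(1-\theta_j)$. The one-shot value is the concave envelope of finitely many points whose abscissas converge to the distinct Bayesian ones. So $V^1(\rho)\to V^B$.

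We show by downward induction that each $w_j$ converges. Equation \eqref{eq:euler} is the explicit Euler scheme, on the mesh $\{y_n\}$, for
\begin{equation}\label{eq:ode}
Y'(y)=\kappa\max_{m>j}\frac{w_m-Y(y)}{k_m-y},\qquad Y(0)=F_j,\qquad 0\le y\le k_j .
\end{equation}
The denominators are at least $k_{j+1}-k_j$, which stays bounded away from zero. On the relevant range $Y\in[0,1]$, the right side is therefore bounded and Lipschitz in $(y,Y)$, uniformly for small $\rho$. The steps are at most $(1-e^{-\rho})k_j$. Apply the usual Gronwall estimate for the Euler scheme on $[y_n,k_j]$ and let $n\to\infty$. The initial error $|W_j(n)-Y(y_n)|$ vanishes, so $|w_j-Y(k_j)|=O(\rho)$.

By induction the coefficients of \eqref{eq:ode} converge. Hence $Y(k_j)$ converges, and so does $w_j$. It follows that $H(x_0)$ and $V(\rho)$ converge. For $N=2$, the limit of \eqref{eq:ode} has the solution $1-Y(y)=(1-F_1)(1-y/k_2)^{1-\beta}$, which is the closed form in the text.

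For arbitrary $F$, the approximation in the proof of Theorem~\ref{thm:ladder}(ii) is uniform in $\rho$, so both convergence statements carry over.

Letting $\rho\to0$ in part (i) gives $V(0^+)\le(1+1/\beta)V^B$. For sharpness, use the example above with types whose \emph{Bayesian} cutoffs $\theta_j/(1-\theta_j)$ are the stated numbers. Then $V^B\le(1+\varepsilon)\mu_0$. Inequality \eqref{eq:lower} passes to the limit $\rho\to0$ with $1-\beta$ in place of $\kappa$. The same computation gives the lower bound $1+\sum_{i\ge0}(1-\beta)^i=1+1/\beta$.

\paragraph{Part (iii).}
Take any experiment, and let $v_\omega$ be the probability that a Bayesian receiver acts after it in state $\omega$. Run it in round $1$ and stay silent for $M$ rounds. In a last round, send a conclusive good signal with probability $1-\varepsilon$ in state $1$, and a second signal otherwise.

In state $1$ the sender earns at least $1-\varepsilon$. In state $0$ the final odds are $\varepsilon x_1$. Corollary~\ref{cor:cutoff} applies to each type with his own stake. A type who converted in round $1$ has a final cutoff of at most $\delta^{M+1}x_1$, with his own $\delta<1$, so he acts if $M$ is large. Letting $M\to\infty$ and then $\varepsilon\to0$ gives
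\[
V(\rho)\ge\mu_0+(1-\mu_0)\,\Prob_0(a_1=1).
\]
As $\rho\to0$, each first-round cutoff converges to the Bayesian one. Since $\theta$ is atomless, $\Prob_0(a_1=1)\to v_0$. Thus $\liminf_{\rho\to0}V(\rho)\ge\mu_0+(1-\mu_0)v_0$.

Since $F$ is continuous, some experiment with at most two signals is Bayesian-optimal. For it, $V^B=\mu_0v_1+(1-\mu_0)v_0$, and we are done if $v_1<1$. If $v_1=1$, the experiment is fully revealing, because $F(\mu)<1$ for $\mu<1$. Then $V^B=\mu_0$, and we use instead the uninformative experiment, for which $v_0=F(\mu_0)>0$. \qed

\section{Proof of Theorem~\ref{thm:safe}}\label{app:safe}

\subsection{Preliminaries}

Write $\psi$ for $\psi_\theta$. By Proposition~\ref{prop:behavior}, a type who has planned to act $n$ times before round $t$ does so in round $t$ if and only if
\begin{equation}\label{eq:accept}
\int\psi^n(\psi-1)\,\dd\mu_t\ge0 .
\end{equation}
For $r>0$ we have
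\begin{equation}\label{eq:elementary}
r^n(r-1)\ge r-1\quad(n\ge0),\qquad\qquad r^n(r-1)\ge-\frac1{2n}\quad(n\ge1).
\end{equation}
The first inequality is $(r^n-1)(r-1)\ge0$. The second holds because the minimum over $r$ is $-n^n/(n+1)^{n+1}$.

Two facts follow. A type plans to act whenever $\mu_t\in\mathcal A_\theta$, whatever his past plans. And in the first round in which he plans to act, $n=0$, so $\mu_t\in\mathcal A_\theta$.

\subsection{The proof}

\paragraph{Part (i).}
The second fact gives the inequality $\le$. For the converse, fix a policy and delete its histories of probability zero. Mix each experiment, with weight $\varepsilon$, with the uniform distribution on its signals. As $\varepsilon\to0$, the probability and the posterior of each history converge to the original ones. Almost no type is indifferent at any of the finitely many original posteriors. So the probability of visiting $\mathcal A_\theta$ converges as well.

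It therefore suffices to consider a policy whose posteriors all give every state probability at least some $\underline\mu>0$. Insert $M$ silent rounds after each of its rounds. A type whose set $\mathcal A_\theta$ is visited plans to act in that round and throughout the silence that follows, so $n\ge M$ from then on. Almost every such type has $\max\psi>1$, since otherwise he is indifferent at the visited posterior. By \eqref{eq:elementary}, in every later round the integral in \eqref{eq:accept} is at least
\[
\underline\mu\,(\max\psi-1)-\frac1{2M},
\]
which is positive for large $M$. Bounded convergence as $M\to\infty$ gives the inequality $\ge$.

\paragraph{Part (ii): the informed value.}
Write $\omega=Q(z)$, where $z$ is uniform on $(0,1)$ and $Q$ is the quantile function of $\mu_0$. Signals may be made to depend on $z$. Indeed, their conditional probabilities given $\omega$ and the past signals define a policy with the same joint law of state and signals, and hence the same plans. We regard $\psi$ as a nondecreasing function of $z$. Let
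\[
c=\min\Bigl\{c'\in[0,1]:\int_{c'}^1(\psi-1)\,\dd z\ge0\Bigr\}.
\]
By monotonicity, the inequality holds for every $c'\ge c$.

Fix a policy and let $E$ be the event that type $\theta$ ever plans to act. Conditioning on the history at which he first does so gives $\E[(\psi-1)\mathbf 1_E]\ge0$. Among events of probability $\Prob(E)$, this expectation is largest for $\{z\ge1-\Prob(E)\}$. Hence $\Prob(E)\le1-c$. Announcing whether $z\ge c$ attains this bound, so $P^*(\theta)=1-c$.

\paragraph{Part (ii): the policy.}
Stage $0$ consists of $M$ silent rounds. Then, for $i=1,\dots,L-1$ in turn, the sender runs test $i$. The test fails if $z<i/L$. If $z\ge i/L$, it fails with probability $L^{-2}$, independently of everything else, and passes otherwise. A failure ends the policy. A pass and $M-1$ subsequent silent rounds form stage $i$. The policy also ends after stage $L-1$.

There are at most $LM$ rounds. Stage $i$ is reached with probability $(1-i/L)(1-L^{-2})^i$, and in each of its $M$ rounds the Bayesian posterior of $z$ is uniform on $[i/L,1]$. With probability at least $1-1/L$ no test fails by chance, and the history then identifies the cell $[i/L,(i+1)/L)$ that contains $z$.

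\paragraph{Part (ii): converts are kept.}
Fix a type satisfying the condition in the statement, and write $g=g(\theta)$ and $i^*=\lceil Lc\rceil$. If $i^*=L$, then $P^*(\theta)<1/L$ and there is nothing to prove. Otherwise stage $i^*$ is reached with probability at least
\[
1-\frac{i^*}{L}-\frac1L\ge P^*(\theta)-\frac2L .
\]
It suffices to show that he acts on this event. He plans to act throughout stage $i^*$ and every later stage, since their posteriors lie in $\mathcal A_\theta$.

Suppose that test $i>i^*$ fails. The posterior density of $z$ is then proportional to
\[
b(z)=\mathbf 1_{[(i-1)/L,\,i/L)}(z)+L^{-2}\,\mathbf 1_{[i/L,\,1]}(z),
\]
and he has planned to act $n\ge M$ times. If $g=0$, then $\psi\le1$ almost everywhere. Since $i^*/L\ge c$, this forces $\psi=1$ almost everywhere on $[i^*/L,1]$, and \eqref{eq:accept} holds with equality.

Let $g>0$. We have $\int b\le2/L$, so by \eqref{eq:elementary} the negative part of $\psi^n(\psi-1)$ contributes at least $-1/(LM)$ to $\int\psi^n(\psi-1)\,b\,\dd z$. On the top cell $[1-1/L,1]$ we have $b=L^{-2}$, and by monotonicity the average of $(\psi-1)^+$ over that cell is at least $g$. The function $r\mapsto r(1+r)^n$ is convex and increasing on $[0,\infty)$. By Jensen's inequality, the positive part contributes at least $L^{-3}g(1+g)^M$. Thus \eqref{eq:accept} holds if
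\[
Mg(1+g)^M\ge L^2 .
\]
Put $g'=\min\{g,1\}$. Then $1+g'\ge2^{g'}$ and $Mg'\ge2\log_2L\ge2$, so the left side is at least $Mg'\,2^{Mg'}\ge L^2$. This proves the bound.

If $M=L\to\infty$, every type eventually satisfies the condition. Bounded convergence then gives $V(\rho)=\bar V(\rho)$. \qed

\paragraph{The receiver's material payoff.}
Along this sequence of policies, the event of reaching stage $i^*$ converges to $\{z\ge c\}$, and the type acts on it. He acts with total probability at most $1-c$. His expected material payoff therefore converges to $\int_c^1u(1,Q(z),\theta)\,\dd z$. If he would keep the status quo without information, then $c>0$, and continuity gives $\int_c^1(\psi-1)\,\dd z=0$. Since $\rho u\le e^{\rho u}-1$, the limit is at most zero.

\end{document}
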